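# Demonstrations Reduce the Need for Feedback Quadratically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiapkin et al. (2024) proved that, given $N$ expert demonstrations, an $\varepsilon$-optimal policy can be found from $\tilde O(H^6S^3A^2/(N\varepsilon^2))$ episodes in finite MDPs and $\tilde O(H^6d^3/(N\varepsilon^2))$ episodes in linear MDPs, with rewards observed in every episode. We replace rewards by noisy comparisons of trajectories and show that the amount of feedback falls as $1/N^2$. Our algorithm uses $\tilde O(\kappa H^3S^3A/(N^2\varepsilon^2))$ comparisons in finite MDPs and $\tilde O(\kappa H^3d^3/(N^2\varepsilon^2))$ in linear MDPs, where $\kappa$ measures the comparison noise. It also lowers the leading term of the episode count by factors $SAH^2$ and $dH^2$. For the Bradley–Terry model on normalized returns, we prove matching lower bounds for the comparisons and for the leading episode term over a wide range of $N$.

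## 1 Introduction

A reinforcement learning (RL) agent trained with human help consumes demonstrations, episodes of interaction, and judgments of its behavior (Christiano et al., 2017; Ouyang et al., 2022). Judgments are often much more expensive than episodes. We ask how many of each remain necessary once $N$ demonstrations are available.

**Imitation learning.** In finite MDPs, behavior cloning loses $\tilde O(SH^2/N)$ in expectation against any expert (Rajaraman et al., 2020). Foster et al. (2024) give variance-dependent bounds for general policy classes. With fewer demonstrations than these bounds require, the cloned policy has to be fine-tuned.

**BPI with demonstrations.** Tiapkin et al. (2024) reduce best policy identification (BPI) with demonstrations to an MDP regularized by the KL divergence to the cloned policy, with a weight $\lambda$ proportional to $N\varepsilon$. Solving that MDP costs order $1/(\lambda\varepsilon)$ episodes, which yields their main result, Theorem 3. Zhao et al. (2025) later obtained logarithmic regret for the regularized objective. Liu (2026) showed that the rate $1/(\lambda\varepsilon)$ is minimax for it even with a generative model. Better regularized solvers thus leave the exponent of $N$ unchanged.

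**Preference-based BPI with demonstrations.** Corollary 3 of Tiapkin et al. (2024) handles comparisons, provided $N=\tilde\Omega(SAH^2/\varepsilon)$, or $N=\tilde\Omega(dH^2/\varepsilon)$ in the linear case. Macuglia et al. (2025) obtain regret $\tilde O(\sqrt{T\log(1+T/N)}+\sqrt{T/(N\gamma_{\min})})$ over $T$ comparisons, where $\gamma_{\min}$ is the expert's smallest nonzero visitation probability. Without demonstrations, Xu et al. (2020), Zhan et al. (2023) and Wang et al. (2023) count comparisons separately from episodes. We use the comparison oracle of Wang et al., and their device of repeatedly comparing a few selected trajectories with a fixed one.

**Regularization with a takeover fee.** Our policies follow the cloned policy until they decide to take over, as in the guide-then-learner scheme of Uchendu et al. (2023). Taking over costs a fee $\lambda$, and the KL penalty applies afterwards. This objective tolerates reward errors of size $\lambda$, so order $1/\lambda^2$ comparisons suffice.

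The contributions are as follows.

- We prove a $1/(N\varepsilon)^2$ bound on the number of comparisons in finite and linear MDPs, for every $N$. The same algorithm improves the leading episode term of Tiapkin et al. without observing rewards (Theorem 3).
- We prove matching lower bounds. We also show that comparing unselected trajectories, as in their preference protocol, cannot beat $1/N$ (Theorem 4).
- We show that cloning alone is $\varepsilon$-optimal with high probability once $N=\tilde\Omega(SH^2/\varepsilon)$, or $\tilde\Omega(dH^2/\varepsilon)$ in the linear case. Up to logarithms, this covers the whole range of their Corollary 3.

## 2 Setting

**MDPs.** An episodic MDP has horizon $H$, a fixed initial state $s_1$, $A$ actions, transitions $p_h$ and rewards $r_h(s,a)\in[0,1]$. It is *linear* if $r_h=\psi^\top\theta_h$ and $p_h(\cdot|s,a)=\psi(s,a)^\top\mu_h(\cdot)$ for known features $\psi\in\mathbb R^d$. We use the standard normalization $\|\psi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\||\mu_h|(\mathcal S)\|\le\sqrt d$. Thus $p_hf=\psi^\top w$ with $\|w\|\le\sqrt d\|f\|_\infty$. A *finite* MDP has $S$ states and is linear with one-hot features and $d=SA$.

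**Policies and gaps.** Policies may be randomized and depend on the history. Write $V^\pi=V_1^\pi(s_1)$ and $r(\tau)=\sum_hr_h(s_h,a_h)$. Telescoping gives
$$\mathrm{gap}(\pi):=V^\star-V^\pi=\mathbb E_\pi G(\tau),\qquad G(\tau):=\sum_h\big(V^\star_h(s_h)-Q_h^\star(s_h,a_h)\big),\tag{1}$$
where every summand is nonnegative. Let $\mathrm{KL}_{\rm traj}(\pi\|\pi')=\mathbb E_\pi\sum_h\mathrm{KL}(\pi_h\|\pi'_h)$.

**Demonstrations.** Fix $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. The agent receives $N$ independent reward-free trajectories of a Markov, possibly stochastic, expert $\pi^{\rm E}$. The following assumption is the one in Theorem 3 of Tiapkin et al.

**Assumption 1.** The expert satisfies $\mathrm{gap}(\pi^{\rm E})\le\varepsilon/2$. In the linear case, $\pi_h^{\rm E}(a|s)\propto\exp(\psi(s,a)^\top w_h^{\rm E})$ with $\|w_h^{\rm E}\|\le R$ for a known $R$.

**Feedback.** The agent runs $T$ reward-free episodes and makes $M$ comparisons. A comparison of two observed trajectories $\tau,\tau'$ returns an independent Bernoulli variable with mean $\sigma(r(\tau)-r(\tau'))$, for a known link $\sigma$. We treat two cases.

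- For the Bradley–Terry link $\sigma(x)=1/(1+e^{-x/B})$, put $\kappa=\max(B,H)^2e^{H/B}$. Normalized returns correspond to $B=H$.
- For any link with $\sigma'\ge1/\zeta$ on $[-H,H]$, put $\kappa=dH\zeta^2$.

An algorithm is $(\varepsilon,\delta)$-PAC if its output has gap at most $\varepsilon$ with probability at least $1-\delta$. An agent that sees rewards can simulate comparisons, so our upper bounds also hold with reward feedback.

Put $D=S$ in the finite case and $D=d$ in the linear case. The notation $\tilde O$ hides factors polylogarithmic in $d,A,H,N,R,1/\varepsilon,1/\delta$.

## 3 Behavior cloning

We do not need the cloned policy to be close to the expert. It is enough that it is close to some good policy.

**Definition 1.** A Markov policy $\tilde\pi$ is an *$m$-reference* if some policy $\pi'$ satisfies $\mathrm{gap}(\pi')\le0.6\varepsilon$ and $\mathrm{KL}_{\rm traj}(\pi'\|\tilde\pi)\le m$.

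**Finite MDPs.** Let $\pi^{\rm emp}_h(s)$ be the empirical law of the demonstrated actions at $(h,s)$, taken uniform if there are none. Set $\pi^{\rm BC}=(1-1/N)\pi^{\rm emp}+1/(NA)$.

**Linear MDPs.** Mix each softmax policy with $\|w_h\|\le R$ with the uniform policy, giving the latter weight $1/(3N)$. Let $\pi^{\rm BC}$ maximize the likelihood over this class.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, the policy $\pi^{\rm BC}$ is an $m$-reference for a known $m=\tilde O(DH/N)$.

In finite MDPs this is smaller by a factor $A$ than the minimax KL error for estimating the expert itself (Tiapkin et al., 2024). The proof is in Appendix B.

## 4 Demonstration-regularized RL with a takeover fee

**Definition 2.** A *corrector* of $\tilde\pi$ draws a proposal from $\tilde\pi_h(s_h)$ at each step, and then either plays it or *takes over*. Let $\iota\in[H]\cup\{\infty\}$ be the takeover step. From step $\iota$ on, it plays arbitrary action distributions $\pi_h$. Its penalty is
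$$\Omega(\pi)=\mathbb P_\pi(\iota\le H)+\mathbb E_\pi\sum_{h>\iota}\mathrm{KL}(\pi_h\|\tilde\pi_h(s_h)).$$
We identify $\tilde\pi$ with the corrector that never takes over.

**Theorem 2.** Let $\tilde\pi$ be an $m$-reference and $\lambda=10^{-5}\varepsilon/m$.

1. If $\lambda\ge H$, then $\mathrm{gap}(\tilde\pi)\le\varepsilon$.
2. Suppose that $\hat\pi$ maximizes $V^\pi+\mathrm{Err}(\pi)-\lambda\Omega(\pi)$ over correctors, where
$$|\mathrm{Err}(\pi)-\mathrm{Err}(\tilde\pi)|\le\lambda\Omega(\pi)+\varepsilon/15\quad\text{for every corrector }\pi.\tag{2}$$
Then $\mathrm{gap}(\hat\pi)\le\varepsilon$.

A policy at KL divergence $m$ from $\tilde\pi$ can be at total variation distance of order $\sqrt m$. However, $G$ is nonnegative, so a bound on the likelihood ratio suffices to preserve near-optimality. Such a bound can be enforced by intervening with probability $O(m)$. The passage from $\sqrt m$ to $m$ is the source of the quadratic gain. The proof is in Appendix C.

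## 5 Demonstration-regularized RLHF

**Planning rule.** Let $z\in\{0,1\}$ record whether the takeover has happened. Given estimates $\hat r,\hat p$ and sets $\mathcal K_h$ of well-explored pairs, set $\hat V^z_{H+1}=0$ and
$$\begin{aligned}
\hat Q_h^z&=\hat r_h+\mathbf 1_{\mathcal K_h}\,\hat p_h\hat V^z_{h+1},\\
\hat V_h^1(s)&=\lambda\log\sum_a\tilde\pi_h(a|s)e^{\hat Q_h^1(s,a)/\lambda},\\
\hat V_h^0(s)&=\sum_b\tilde\pi_h(b|s)\max\Big\{\hat Q_h^0(s,b),\ \max_a\hat Q_h^1(s,a)-\lambda\Big\}.
\end{aligned}\tag{3}$$
The *greedy corrector* takes over when the second entry of the maximum is larger, and then plays a maximizer of $\hat Q^1_h$. At later steps it plays $\pi_h\propto\tilde\pi_he^{\hat Q_h^1/\lambda}$. It needs one bit of memory.

**Algorithm 1.**

1. Set $\tilde\pi=\pi^{\rm BC}$ and $\lambda=10^{-5}\varepsilon/m$. If $\lambda\ge H$, return $\tilde\pi$.
2. Compute exploration policies and the sets $\mathcal K_h$ without feedback (Appendix D).
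3. Collect a pool of trajectories that explore up to a random step and then follow $\tilde\pi$. Select $\tilde O(dH)$ of them, compare each repeatedly with a fixed trajectory, and fit $\hat r$ (Appendix E).
4. Estimate $\hat p$ from fresh episodes (Appendix F) and return the greedy corrector.

**Theorem 3 (main result).** Under Assumption 1, for every $N\ge1$, Algorithm 1 is $(\varepsilon,\delta)$-PAC with
$$M=\tilde O\Big(\frac{\kappa H^3S^3A}{N^2\varepsilon^2}\Big),\qquad T=\tilde O\Big(\frac{H^4S^2A}{N\varepsilon^2}+\frac{H^4S^2A^2}{\varepsilon}\Big)\qquad\text{(finite)},$$
$$M=\tilde O\Big(\frac{\kappa H^3d^3}{N^2\varepsilon^2}\Big),\qquad T=\tilde O\Big(\frac{H^4d^2}{N\varepsilon^2}+\frac{H^4d^2A+H^5d^{9/2}}{\varepsilon}\Big)\qquad\text{(linear)}.$$
Moreover, $M=T=0$ once $N$ exceeds a threshold of order $\tilde O(DH^2/\varepsilon)$.

**Remark 1.** In finite MDPs, the ratio of our episode bound to that of Tiapkin et al. is $\tilde O\big(1/(SAH^2)+N\varepsilon/(SH^2)\big)$ below the threshold and zero above it. So it is never worse, up to logarithms. In linear MDPs the leading term improves by $dH^2$, but the $1/\varepsilon$ term can exceed their bound unless $N\varepsilon$ is small.

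**Remark 2.** The demonstrations enter only through Theorem 1. For any $m$-reference, the proof gives $M=\tilde O(\kappa dHm^2/\varepsilon^2)$ and a leading episode term $\tilde O(dH^3m/\varepsilon^2)$, now also hiding logarithms of $m$.

**Theorem 4 (lower bounds).** There is an absolute constant $c>0$ such that the following holds. Let $S\ge4$, $A\ge2$, $H\ge3$, $N\ge SH$ and $\delta\le1/64$. Consider an $(\varepsilon,\delta)$-PAC algorithm for finite MDPs with the Bradley–Terry link and budgets $M,T$.

1. If $N\le cSH/\varepsilon$, then $M\ge cB^2H^3S^3A/(N^2\varepsilon^2)$, even with known transitions.
2. If $N\le cSH^2/\varepsilon$, then $T\ge cH^4S^2A/(N\varepsilon^2)$, even with known rewards.
3. If $N\le cSH/\varepsilon$ and each comparison uses two fresh episodes designated before they are seen, then $M\ge cB^2H^2S^2A/(N\varepsilon^2)$.

The same statements hold for linear MDPs with $d\ge8$, $A=2$ and $R\ge5\sqrt d$, with $d$ in place of $S$.

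For $B\ge H$ we have $\kappa\le eB^2$. The number of comparisons in Theorem 3 is then minimax optimal, up to logarithms, throughout $DH\le N\le cDH/\varepsilon$. The number of episodes is simultaneously optimal whenever its first term dominates.

## 6 Conclusion

Demonstrations divide the leading cost of interaction by $N$ and the cost of preference feedback by $N^2$. Neither exponent can be improved. We have not determined the optimal $1/\varepsilon$ term in $T$, nor the optimal $M$ for $N<DH$ or for $DH/\varepsilon\lesssim N\lesssim DH^2/\varepsilon$. The sharp link dependence is open for $B\ll H$ and for general links. We make no claim of computational efficiency in the linear case.

# Appendix

## A Notation

The letters $c,C$ denote absolute constants. In Appendices D–F we have $\lambda<H$, and we set
$$L=C_0\log\frac{2dAH^3}{\lambda\varepsilon\delta},\qquad\alpha=\frac{\varepsilon}{400H},\qquad J=\lceil dHL\rceil,\qquad\gamma=\min\Big\{\frac{\alpha^2}{2dH^2},\frac1{64dHK}\Big\}.$$
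Here $K=C_1LH/\lambda$ in the finite case and $K=C_1(LH/\lambda+d^2H^3L^2)$ in the linear case. First $C_1$ and then $C_0$ are chosen large enough.

All episode counts, $1/\gamma$, and the number of failure events are bounded by a fixed power of $Le^{L/C_0}$. Their logarithms are therefore a small fraction of $L$. "With high probability" (w.h.p.) means outside failure events of probability at most $e^{-L/2}$ each. Together these have probability at most $\delta/2$. The algorithm stops with an arbitrary output if a step is infeasible or exceeds its budget.

## B Behavior cloning

### B.1 Proof of Theorem 1 for finite MDPs

Let $\ell=\log(6SHN/\delta)$ and $x=81\ell/N$. Call $(h,s)$ *frequent* if $\mathbb P_{\pi^{\rm E}}(s_h=s)\ge12\ell/N$, and *rare* otherwise. Let $\pi^\circ$ equal $\pi^{\rm emp}$ at frequent states and $\pi^{\rm E}$ at rare ones.

**Lemma 1.** Fix two functions from trajectories to $[0,1]$. With probability at least $1-\delta$, each of them, say $g$, satisfies $\mathbb E_{\pi^\circ}g\le1.1\,\mathbb E_{\pi^{\rm E}}g+x$.

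*Proof.* We compare $\mathbb E_{\pi^\circ}g$ with the conditional mean of an i.i.d. average, as Hoeffding (1963) did for U-statistics. If $N<8$, no state is frequent and there is nothing to prove.

Run $n=\lceil N/8\rceil\le N/4$ auxiliary trajectories in parallel, with fresh transition noise. At a frequent $(h,s)$, match the auxiliary trajectories present there to the demonstrations present there by a uniformly random injection. Each one copies the action of its match. If there are too few demonstrations, declare an *overflow* and draw fresh expert actions. At rare states, also draw fresh expert actions.

Given all trajectories of both kinds up to their states at step $h$, the demonstrated actions at step $h$ are independent expert draws. The matching is injective and does not use these actions. Hence, unconditionally, the auxiliary trajectories are i.i.d. expert trajectories.

At a frequent state of probability $q$, an overflow requires at most $Nq/2$ demonstrations or at least $Nq/2$ auxiliary visits. By Chernoff bounds, an overflow occurs somewhere with probability at most $2SHe^{-\ell}=\delta/(3N)$. Let $\mathcal D$ denote the demonstrations. By Markov's inequality, $\mathbb P(\text{overflow}\mid\mathcal D)\le1/N$ with probability at least $1-\delta/3$.

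Given $\mathcal D$, each auxiliary trajectory follows $\pi^\circ$ until the first overflow, since its match is uniform. If $\bar g$ is the average of $g$ over the auxiliary trajectories, then
$$\mathbb E_{\pi^\circ}g\le\mathbb E[\bar g\mid\mathcal D]+\mathbb P(\text{overflow}\mid\mathcal D).$$
By Jensen's inequality and independence,
$$\mathbb E\,e^{0.1n\mathbb E[\bar g|\mathcal D]}\le\mathbb E\,e^{0.1n\bar g}\le\exp\big(n(e^{0.1}-1)\mathbb E_{\pi^{\rm E}}g\big).$$
So $\mathbb E[\bar g\mid\mathcal D]\le1.1\,\mathbb E_{\pi^{\rm E}}g+10\ell/n$ with probability at least $1-\delta/3$. A union bound concludes. ∎

Put $g_0=\varepsilon/(20x)$. Apply Lemma 1 to $\min(G/g_0,1)$ and to the fraction of steps spent in rare states. By (1),
$$\mathbb E_{\pi^\circ}\min(G,g_0)\le0.6\varepsilon,\qquad\mathbb P_{\pi^\circ}(G>g_0)\le12x,\qquad\mathbb E_{\pi^\circ}\#\{\text{rare steps}\}\le CSH\ell/N.$$
Let $\pi'$ run $\pi^\circ$ until the drawn action would push the partial sum in (1) above $g_0$. It discards that action and acts optimally from then on. Thus $\mathrm{gap}(\pi')\le\mathbb E_{\pi^\circ}\min(G,g_0)\le0.6\varepsilon$.

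The action of $\pi'$ can be coupled with a draw from $\pi_h^{\rm emp}(s_h)$ so that the two differ only at rare states or from the switch onward. Viewing $\pi'_h$ as the action law given the observed history, we get
$$\mathbb E_{\pi'}\sum_h\mathrm{TV}(\pi'_h,\pi_h^{\rm BC}(s_h))\le CSH\ell/N+12xH+H/N.$$
For $0<v\le u\le1$ we have $u\log(u/v)\le(u-v)(1+\log(1/v))$. Since $\pi^{\rm BC}\ge1/(NA)$, each KL divergence is at most $1+\log(NA)$ times the corresponding total variation. So $m=CSH\ell(1+\log(NA))/N$ works. ∎

### B.2 Proof of Theorem 1 for linear MDPs

We use Theorem 1 of Tiapkin et al. (2024). Suppose that each one-step policy class has sup-norm log-covering number at most $d_{\mathcal F}\log(R_{\mathcal F}/t)$ at scale $t$, has all probabilities at least $w/A$, and contains $(1-w)\pi^{\rm E}_h+w/A$, where $w<1/2$. Then with probability at least $1-\delta$ the maximum likelihood policy satisfies
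$$\mathrm{KL}_{\rm traj}(\pi^{\rm E}\|\pi^{\rm BC})\le\frac{d_{\mathcal F}H}{N}\,\mathrm{polylog}(A,H,N,R_{\mathcal F},1/w,1/\delta)+CHw.$$
Their Appendix B.3 verifies the covering bound for the softmax class with $d_{\mathcal F}=d$ and $R_{\mathcal F}=O(1+R)$. Take $w=1/(3N)$ and $\pi'=\pi^{\rm E}$. ∎

## C Proofs for the takeover fee

**Lemma 2.** Every $m$-reference has a corrector $\pi$ with $\mathrm{gap}(\pi)\le0.726\varepsilon$ and $\Omega(\pi)\le6000m$.

*Proof.* Take $\pi'$ from Definition 1. Given the history at step $h$, call an action $a_h$ *excessive* if
$$\prod_{k\le h}\tilde\pi_k(a_k)>1.1\prod_{k\le h}\pi'_k(a_k).$$
Let $q_h$ be the $\tilde\pi_h(s_h)$-probability of the excessive actions. The corrector takes over as soon as the proposal is excessive or $q_1+\dots+q_h>0.1$. It plays $\pi'$ from that step on.

Fix a trajectory. Let $j$ be the first step at which its action is excessive or $q_1+\dots+q_j>0.1$, with $j=H+1$ if there is none. To produce this trajectory, the corrector must take over at some step $h\le j$, where $h=H+1$ means never. The factor contributed by the takeover is $q_h$ for $h<j$ and at most one for $h=j$. So the probability of its actions given its states is at most
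$$\sum_{h<j}q_h\prod_{k<h}\tilde\pi_k\prod_{k\ge h}\pi'_k+\prod_{k<j}\tilde\pi_k\prod_{k\ge j}\pi'_k\le1.1\,(0.1+1)\prod_k\pi'_k.$$
Thus $\mathbb P_\pi\le1.21\,\mathbb P_{\pi'}$ as measures on trajectories. By (1), $\mathrm{gap}(\pi)\le0.726\varepsilon$. Likewise, the KL part of $\Omega(\pi)$ is at most $1.21m$.

Let $E$ be the event that some action is excessive, and put $q=\mathbb P_{\tilde\pi}(E)$. Stopping at the first such action gives $\mathbb P_{\pi'}(E)\le q/1.1$. The squared Hellinger distance is at most the KL divergence, so $q(1-1.1^{-1/2})^2\le m$ and $q\le462m$.

Under $\tilde\pi$, the sum of the $q_h$ up to and including the first excessive action has mean $q$. By Markov's inequality it exceeds $0.1$ with probability at most $10q$. Hence $\mathbb P_\pi(\iota\le H)\le11q\le5082m$. ∎

**Proof of Theorem 2.** Take $\pi$ from Lemma 2, so that $\lambda\Omega(\pi)\le0.06\varepsilon$. If $\lambda\ge H$, then $\mathrm{gap}(\tilde\pi)\le\mathrm{gap}(\pi)+H\,\mathbb P_\pi(\iota\le H)\le\varepsilon$.

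The second claim follows the basic inequality for the Lasso (see Bickel et al., 2009). Using (2), the maximality of $\hat\pi$, and (2) again,
$$V^{\hat\pi}\ge V^{\hat\pi}+\mathrm{Err}(\hat\pi)-\mathrm{Err}(\tilde\pi)-\lambda\Omega(\hat\pi)-\frac\varepsilon{15}\ge V^\pi-2\lambda\Omega(\pi)-\frac{2\varepsilon}{15}.$$
Finally, $0.726+0.12+2/15<1$. ∎

Two tools will be used to verify (2). The *shadow* $\bar\pi$ of a corrector $\pi$ uses the same rule to declare a takeover, but then plays the proposal and keeps following $\tilde\pi$. It is a corrector with $\Omega(\bar\pi)\le\Omega(\pi)$, and its trajectories have the same law as those of $\tilde\pi$. Under $\pi$ and $\bar\pi$, the step $\iota$ and the history up to $s_\iota$ have the same joint law.

**Lemma 3.** Let $F_h$ be a bounded function of $(s_k,a_k)_{k\ge h}$. Let $Z_h(s,a)$ be the mean of $e^{F_h}$ when $\tilde\pi$ is followed after $(s_h,a_h)=(s,a)$. Every corrector satisfies
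$$\mathbb E_\pi[\mathbf 1_{\iota\le H}F_\iota]\le\mathbb E_\pi\sum_{h>\iota}\mathrm{KL}(\pi_h\|\tilde\pi_h(s_h))+\mathbb E_\pi[\mathbf 1_{\iota\le H}\log Z_\iota(s_\iota,a_\iota)].$$

*Proof.* Condition on everything up to $a_\iota$. Apply the Donsker–Varadhan inequality and the chain rule to the rest of the trajectory. ∎

## D Reward-free exploration

We drive exploration with a first-order regret minimizer at dyadic scales, following Wagenmaker et al. (2022b). Consider known, not necessarily linear, rewards in $[0,1]$ with optimal value $v$. Two published bounds apply over $k$ episodes.

- In finite MDPs, MVP has expected regret $\tilde O(\sqrt{SAH^2vk}+SAH^2)$ (Zhang et al., 2024, Theorem 2).
- In linear MDPs, FORCE has regret $\tilde O(\sqrt{d^3H^3vk}+d^{7/2}H^3)$ with high probability (Wagenmaker et al., 2022a).

Let $\Gamma=SAH^2$ or $\Gamma=d^{7/2}H^3$, respectively. If $v\ge\beta$, then after $\tilde O(\Gamma/\beta)$ episodes the uniform mixture of the played policies has value at least $v/2$ with probability at least $1/2$. Mixing $CL$ independent runs gives value at least $\beta/8$ w.h.p. We call this procedure the *oracle at scale $\beta$*.

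For a positive definite $\Lambda_h$, write
$$\bar\psi_h=\psi/\max(1,\|\psi\|_{\Lambda_h^{-1}}),\qquad u_h=\|\bar\psi_h\|^2_{\Lambda_h^{-1}}=\min(1,\|\psi\|^2_{\Lambda_h^{-1}}).$$

**Lemma 4.** For $\beta\in[\alpha,H]$, using $\tilde O(dH\Gamma/\beta)$ episodes, one finds w.h.p. a policy $\rho$ and matrices $\Lambda_h\succ0$ with
$$\sup_\pi\mathbb E_\pi\sum_hu_h\le\beta,\qquad\Lambda_h\preceq2\gamma I+\frac{3J}\beta\,\mathbb E_\rho[\bar\psi_h\bar\psi_h^\top].\tag{4}$$
In finite MDPs the matrices are diagonal.

*Proof.* Start from $\Lambda_h^0=\gamma I$. In round $j=0,\dots,J-1$, call the oracle at scale $\beta$ with rewards $u^j_h$ to obtain $\pi^j$. Run $\pi^j$ for $n=\lceil CLJ/\beta\rceil$ episodes and set
$$\Lambda_h^{j+1}=\Lambda_h^j+\frac1{\beta n}\sum_{i=1}^n\big(\bar\psi_h^j\bar\psi_h^{j\top}\big)(s_h^i,a_h^i).$$
Return $\Lambda_h=\Lambda_h^J$ and the uniform mixture $\rho$ of the $\pi^j$.

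Suppose the optimal value for $u^j$ exceeds $\beta$. By a Chernoff bound, the empirical mean of $\sum_hu_h^j$ is at least $\beta/16$ w.h.p. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$, the product $\prod_h\det\Lambda_h^j$ then grows by a factor of at least $17/16$. Its total growth is at most $(1+J/(\beta\gamma))^{dH}<(17/16)^J$. So in some round the optimal value is at most $\beta$. The functions $u_h^j$ decrease with $j$, which proves the first claim.

We have $\bar\psi_h^j\bar\psi_h^{j\top}\preceq\Lambda_h^j\preceq\Lambda_h$ and $\bar\psi_h^j\bar\psi_h^{j\top}\preceq\bar\psi_h\bar\psi_h^\top$. By Fact 1 in Appendix H,
$$\Lambda_h^{j+1}-\Lambda_h^j\preceq\frac3{2\beta}\mathbb E_{\pi^j}[\bar\psi_h\bar\psi_h^\top]+\frac{\Lambda_h}{2J}.$$
Summing over $j$ and rearranging gives the second claim. ∎

Run Lemma 4 at all scales $\beta_i=2^i\alpha\le H$, $i\ge0$. Let $\bar\rho$ be the uniform mixture of the resulting policies $\rho_i$. In the finite case put $\rho^h=\bar\rho$. In the linear case, let $\rho^h$ follow $\bar\rho$ before step $h$ and play a uniform action at step $h$.

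**Lemma 5.** Suppose (4) holds at every scale. For all measurable $f_h(s,a)\in[0,1]$,
$$\sup_\pi\mathbb E_\pi\sum_hf_h\le2\alpha+C_{\rm cov}\sum_h\mathbb E_{\rho^h}f_h,$$
with $C_{\rm cov}=\tilde O(dH)$ in the finite case and $C_{\rm cov}=\tilde O(dHA)$ in the linear case.

*Proof.* First let $f_h=\psi^\top w_h$ with $\|w_h\|\le\sqrt d$, which covers the finite case. At scale $i$ we have $(\bar\psi_h^\top w_h)^2\le\|w_h\|_{\Lambda_h}f_h$. So (4) gives
$$\|w_h\|^2_{\Lambda_h}\le2\gamma d+\frac{3J}{\beta_i}\|w_h\|_{\Lambda_h}\mathbb E_{\rho_i}f_h.$$
Wherever $u_h<1$ at this scale, it follows that
$$f_h\le\|w_h\|_{\Lambda_h}\le\frac\alpha H+\frac{3J}{\beta_i}\mathbb E_{\rho_i}f_h.$$
Label each $(h,s,a)$ by the largest $i$ at which $u_h(s,a)<1$. Under any policy, the expected number of unlabeled steps is at most $\alpha$. The expected number with label $i$ is at most $2\beta_i$, by (4) at the next scale, or because $H\le2\beta_i$ at the last scale. Therefore
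$$\mathbb E_\pi\sum_hf_h\le2\alpha+6J\sum_i\sum_h\mathbb E_{\rho_i}f_h.$$

For general $f_h$, put $g_h(s)=\max_af_h(s,a)$. Then $\mathbb E_\pi\sum_hf_h\le g_1(s_1)+\mathbb E_\pi\sum_{h<H}p_hg_{h+1}$. Apply the previous bound to the linear functions $p_hg_{h+1}$, and use $\mathbb E_{\bar\rho}g_h\le A\,\mathbb E_{\rho^h}f_h$. ∎

## E Reward estimation from comparisons

Let $\mathsf P_h$ be the trajectory law that follows $\rho^h$ before step $h$ and $\tilde\pi$ from step $h$ on. Let $\mathsf P'_h$ follow $\rho^h$ through step $h$ and $\tilde\pi$ afterwards. Let $\mathsf P$ be the uniform mixture of these $2H$ laws. In this appendix, $\nu=\lambda/96$ and $\eta=\alpha/(34HC_{\rm cov})$.

### E.1 Accuracy on the pool

**Lemma 6.** With $\tilde O(dH/\eta)$ episodes and $\tilde O(\kappa dH/\lambda^2)$ comparisons, one finds rewards $\hat r_h\in[0,1]$ such that, w.h.p., the error $\xi=\hat r-r$ satisfies $\mathsf P(|\xi(\tau)-c_0|>\nu)\le\eta$ for some real $c_0$.

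*Proof.* **Step 1: selection.** Draw a pool of $\lceil CdHL/\eta\rceil$ trajectories from $\mathsf P$, and fix one of them, $\tau_0$. Put
$$\phi(\tau)=(1,\psi(s_1,a_1),\dots,\psi(s_H,a_H)).$$
Then $y(\tau):=r(\tau)-r(\tau_0)=\phi(\tau)^\top\vartheta$ with $\|\vartheta\|^2\le2dH^2$.

Start from $W=\gamma'I$ with $\gamma'=\nu^2/(32dH^2)$, and scan the pool. Whenever $\|\phi(\tau)\|_{W^{-1}}>1$, select $\tau$ and add $\phi(\tau)\phi(\tau)^\top$ to $W$. Each selection at least doubles $\det W$, so the selected trajectories $\tau_1,\dots,\tau_k$ number $k=\tilde O(dH)$.

At the end, $\|\phi(\tau)\|_{W^{-1}}\le1$ on the whole pool. There the coefficients $c_j(\tau)=\phi(\tau)^\top W^{-1}\phi(\tau_j)$ satisfy
$$\sum_jc_j(\tau)^2\le1,\qquad\Big|y(\tau)-\sum_jc_j(\tau)y(\tau_j)\Big|\le\sqrt{\gamma'}\|\vartheta\|\le\nu/4.$$

**Step 2: measurement.** We construct $\hat y_j$ such that, w.h.p., $|\sum_jc_j(\tau)(\hat y_j-y(\tau_j))|\le\nu/4$ on the pool.

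For the Bradley–Terry link we use the exponential waiting-time device of Huber (2017). Let $q=\sigma(y(\tau_j))$. Compare $\tau_j$ with $\tau_0$ until $\tau_j$ wins, and add up one independent standard exponential variable per comparison. The sum $E_1$ is exponential with rate $q$. Repeating this until $\tau_j$ loses gives an independent exponential $E_0$ with rate $1-q$. Hence
$$B\log(E_0/E_1)=y(\tau_j)+B\cdot(\text{a standard logistic variable}).$$
The noise is centered and sub-exponential. Let $\hat y_j$ average $\lceil CL^2B^2/\nu^2\rceil$ independent copies. Bernstein's inequality and $\sum_jc_j^2\le1$ give the required bound. Each comparison ends the current wait with probability at least $1/(1+e^{H/B})$. So w.h.p. the number of comparisons is
$$\tilde O\big(ke^{H/B}(1+B^2/\nu^2)\big)=\tilde O(\kappa dH/\lambda^2),$$
where we used $\lambda<H$.

For a general link, compare each $\tau_j$ with $\tau_0$ a total of $\lceil CLk\zeta^2/\nu^2\rceil$ times. Project the observed frequency onto $\sigma([-H,H])$ and invert $\sigma$. Hoeffding's inequality gives $|\hat y_j-y(\tau_j)|\le\nu/(4\sqrt k)$, which suffices because $\sum_j|c_j|\le\sqrt k$. Since $\zeta\ge2H$, the total is again $\tilde O(\kappa dH/\lambda^2)$.

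**Step 3: fitting.** Choose a real $c_1$ and linear rewards $\hat r_h$ with values in $[0,1]$ such that
$$\Big|\hat r(\tau)-c_1-\sum_jc_j(\tau)\hat y_j\Big|\le\nu/2\quad\text{on the pool.}$$
The true reward with $c_1=r(\tau_0)$ is feasible. Any solution has $|\xi(\tau)-c_0|\le\nu$ on the pool, where $c_0=c_1-r(\tau_0)$.

The sets $\{\tau:|\phi(\tau)^\top v|>\nu\}$ are unions of two halfspaces, so they have VC dimension $O(dH)$. By the $\eta$-net theorem (Blumer et al., 1989), w.h.p. the pool meets every such set of probability more than $\eta$. ∎

### E.2 Accuracy for all correctors

Lemma 6 concerns trajectories that end by following $\tilde\pi$, whereas a corrector may deviate at every step after $\iota$. Adding up one-step errors would lose a power of $H$. We avoid this by adapting the median form of the John–Nirenberg inequality (John and Nirenberg, 1961; Strömberg, 1979).

**Lemma 7.** On the events of Lemmas 5 and 6, every corrector satisfies
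$$|\mathbb E_\pi\xi(\tau)-\mathbb E_{\tilde\pi}\xi(\tau)|\le\tfrac12\lambda\Omega(\pi)+12H\alpha.$$

*Proof.* Let $U_h(s)$ be the smallest median of $\sum_{k\ge h}\xi_k$ under $\tilde\pi$ started from $s_h=s$. Put
$$X_h=\sum_{k<h}\xi_k(s_k,a_k)+U_h(s_h),\qquad X_{H+1}=\xi(\tau).$$
Call $(h,s)$ *bad* if $\tilde\pi$, started there, gives $|X_{H+1}-X_h|>2\nu$ with probability more than $1/5$. All other states, including the terminal one, are *good*. Call step $h$ *irregular* if $(h,s_h)$ is bad or $|X_{h+1}-X_h|>2\nu$. This depends only on $(s_h,a_h,s_{h+1})$.

**Step 1: irregular steps are unlikely.** Let $\eta_h$ and $\eta'_h$ be the probabilities of $|\xi(\tau)-c_0|>\nu$ under $\mathsf P_h$ and $\mathsf P_h'$. Then $\sum_h(\eta_h+\eta_h')\le2H\eta$.

Under $\mathsf P_h$, the variable $X_h$ is a conditional median of $\xi(\tau)$ given the history up to $s_h$. Under $\mathsf P'_h$, the same is true of $X_{h+1}$ one step later. Consequently
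$$\mathbb P_{\rho^h}(|X_h-c_0|>\nu)\le2\eta_h,\qquad\mathbb P_{\rho^h}(|X_{h+1}-c_0|>\nu)\le2\eta'_h.$$
It follows that $\mathsf P_h(|X_{H+1}-X_h|>2\nu)\le3\eta_h$, so $(h,s_h)$ is bad with probability at most $15\eta_h$. Thus step $h$ is irregular under $\rho^h$ with probability at most $17\eta_h+2\eta_h'$.

Apply Lemma 5 to the conditional probabilities of irregularity given $(s_h,a_h)$. Under any policy, some step is irregular with probability at most $2\alpha+34H\eta C_{\rm cov}=3\alpha$.

**Step 2: exponential tails.** Start $\tilde\pi$ at a good state at step $k$. Let $l$ be the first later step with $|X_l-X_k|>4\nu$. If $(l,s_l)$ is good, then with conditional probability at least $4/5$ we have $|X_{H+1}-X_l|\le2\nu$, which forces $|X_{H+1}-X_k|>2\nu$. Hence
$$\mathbb P(l\text{ exists and }(l,s_l)\text{ is good})\le\frac{1/5}{4/5}=\frac14.$$
Now start from any $(s_h,a_h)$, follow $\tilde\pi$, and iterate these exit times from step $h+1$. Let $\mathcal R_h$ be the event that no step from $h$ on is irregular. By the strong Markov property, the probability that $\mathcal R_h$ holds and at least $j$ exits occur is at most $4^{-j}$. On $\mathcal R_h$ with exactly $j$ exits,
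$$|X_{H+1}-X_h|\le2\nu+6\nu j+4\nu.$$
For $F_h=\mathbf 1_{\mathcal R_h}|X_{H+1}-X_h|/(12\nu)$, the function $Z_h$ of Lemma 3 therefore satisfies
$$Z_h\le1+\sum_{j\ge0}4^{-j}e^{(j+1)/2}\le4.$$

**Step 3: change of measure.** We always have $|X_{H+1}-X_h|\le2H$. By Lemma 3 and Step 1, every corrector satisfies
$$\mathbb E_\pi[\mathbf 1_{\iota\le H}|X_{H+1}-X_\iota|]\le24\nu\Omega(\pi)+6H\alpha.$$
Apply this to $\pi$ and to its shadow in the identity
$$\mathbb E_\pi\xi(\tau)-\mathbb E_{\tilde\pi}\xi(\tau)=(\mathbb E_\pi-\mathbb E_{\bar\pi})[\mathbf 1_{\iota\le H}(X_{H+1}-X_\iota)].\qquad∎$$

## F Planning and proof of Theorem 3

### F.1 Transition estimates

Let $\rho,\Lambda_h,u_h$ come from Lemma 4 at scale $\alpha$, and put $\mathcal K_h=\{u_h<1\}$. Condition on these objects and on $\hat r$. Draw $n=\lceil12KJ/\alpha\rceil$ fresh episodes from $\rho$, with features $\psi_h^i$. By Fact 1 applied to $\bar\psi_h\bar\psi_h^\top$ and by (4), w.h.p.
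$$\hat\Lambda_h:=4K\gamma I+\sum_i\psi_h^i\psi_h^{i\top}\succeq K\Lambda_h.\tag{5}$$

In the finite case, (5) implies that each $(s,a)\in\mathcal K_h$ is visited at least $K/(2u_h(s,a))$ times. Let $\hat p_h(s,a)$ be the empirical law of its first $\lceil K/(2u_h(s,a))\rceil$ transitions.

In the linear case, let $\hat p_hf=\psi^\top\hat\Lambda_h^{-1}\sum_i\psi_h^if(s_{h+1}^i)$.

The Bellman errors of (3) are $e_h^z=\mathbf 1_{\mathcal K_h}\hat p_h\hat V_{h+1}^z-p_h\hat V_{h+1}^z$.

### F.2 Concentration of the Bellman errors

**Lemma 8.** There are random functions $\omega_h^z$ with the following properties.

1. For every $h$, every fixed sequence $(s_k,a_k)_{k\ge h}$ and every real $t$,
$$\mathbb E\exp\Big(t\sum_{k\ge h}\omega_k^z(s_k,a_k)\Big)\le\exp\Big(\frac{t^2H^2}K\sum_{k\ge h}u_k(s_k,a_k)\Big).$$
2. W.h.p., $|e_h^z-\omega_h^z|\le\sqrt{Hu_h/K}+2Hu_h$ everywhere.

*Proof for finite MDPs.* Generate the successive transitions out of each $(h,s,a)$ from its own i.i.d. list. Define $\hat p$ and $\hat V$ from the prescribed initial segments of the lists, whether or not these were read. Under (5) they coincide with the algorithm's estimates.

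Set $\omega_h^z=\mathbf 1_{\mathcal K_h}(\hat p_h-p_h)\hat V^z_{h+1}$. The function $\hat V_{h+1}^z$ takes values in $[0,H]$ and depends only on the lists of later steps. Integrating out the steps $h,h+1,\dots$ in this order with Hoeffding's lemma gives property 1. On $\mathcal K_h$ we have $e^z_h=\omega^z_h$. Elsewhere $u_h=1$ and $|e_h^z|\le H$, which gives property 2.

*Proof for linear MDPs.* As in Azar et al. (2017), we split $\hat V$ into a fixed function and a small remainder. Let $V_h^z\in[0,H]$ solve (3) with $p$ in place of $\hat p$. Write
$$\mathsf N_hf=\psi^\top\hat\Lambda_h^{-1}\sum_i\psi_h^i\big(f(s^i_{h+1})-p_hf(s_h^i,a_h^i)\big).$$
Set $\omega_h^z=\mathbf 1_{\mathcal K_h}\mathsf N_hV_{h+1}^z$ if (5) holds at step $h$, and $\omega_h^z=0$ otherwise. Given all episodes up to their actions at step $h$, this is a weighted sum of independent centered variables with range at most $H$. The squared weights sum to at most $u_h/K$. Hoeffding's lemma, applied from the last step backwards, gives property 1.

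Consider the functions that (3) produces at step $h+1$ when the two regression vectors range over the ball of radius $2Hn/(4K\gamma)$. This class does not depend on the new episodes. The maps from $\hat Q$ to $\hat V$ are 1-Lipschitz in sup norm, so the class has a net of log-size $CdL$ at resolution $c/\sqrt{ndL}$. Apply Fact 2 on the net, and its deterministic bound to the approximation error. W.h.p., on $\mathcal K_h$,
$$|\mathsf N_hf|\le\big(C\sqrt{dL}\,\|f\|_\infty+\tfrac14\big)\sqrt{u_h/K}\tag{6}$$
for $f=V^z_{h+1}$ and for every difference $f$ between a member of the class and $V^z_{h+1}$.

We show by backward induction that
$$\max_z\|\hat V_h^z-V_h^z\|_\infty\le3C(H+1-h)H\sqrt{dL/K}.$$
Assume this at all later steps. Since $K\ge C_1d^2H^3L^2$, we have $C\sqrt{dL}\,\|\hat V^z_{h+1}-V^z_{h+1}\|_\infty\le\sqrt H/4$. All later estimates are bounded by $2H$, so $\hat V^z_{h+1}$ belongs to the class above.

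Write $p_h\hat V^z_{h+1}=\psi^\top w$ with $\|w\|\le2H\sqrt d$. On $\mathcal K_h$,
$$e_h^z-\omega_h^z=\mathsf N_h(\hat V^z_{h+1}-V^z_{h+1})-4K\gamma\,\psi^\top\hat\Lambda_h^{-1}w.$$
The first term is at most $\frac12\sqrt{Hu_h/K}$ in absolute value, by (6). The second is at most $\sqrt{u_h/K}\sqrt{4K\gamma}\|w\|\le\frac12\sqrt{Hu_h/K}$. Together with (6) for $V^z_{h+1}$, this gives $|e_h^z|\le3CH\sqrt{dL/K}$ on $\mathcal K_h$. Since
$$\hat Q^z_h-Q^z_h=\mathbf 1_{\mathcal K_h}\big(e_h^z+p_h(\hat V^z_{h+1}-V^z_{h+1})\big),$$
the induction closes. Outside $\mathcal K_h$ we have $|e^z_h|\le2H=2Hu_h$, so property 2 holds. ∎

**Lemma 9.** W.h.p., for every corrector $\pi$ and $z\in\{0,1\}$,
$$\mathbb E_\pi\Big[\mathbf 1_{\iota\le H}\Big|\sum_{k\ge\iota}e_k^z\Big|\Big]\le\tfrac14\lambda\Omega(\pi)+5H\alpha.$$

*Proof.* Put $\nu=\lambda/(8L)$, so that $K\ge H/\nu$. We apply Lemma 3 to
$$F_h=\frac1\nu\Big|\sum_{k\ge h}\omega_k^z\Big|-\frac{H^2}{\nu^2K}\sum_{k\ge h}u_k.$$
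By property 1 and Fubini's theorem, the mean of $Z_h(s,a)$ over the data is at most 2.

Let $\bar\mu_h$ be the product of $\sum_i|\mu_{h-1,i}|$ with the counting measure on actions, using the point mass at $s_1$ when $h=1$. It has mass at most $dA$ and bounds from above the law of $(s_h,a_h)$ under every policy. By Markov's inequality, w.h.p. $\sum_h\int Z_h\,d\bar\mu_h\le\alpha e^L$. Since $\log Z\le L+e^{-L}Z$, all correctors then satisfy
$$\mathbb E_\pi[\mathbf 1_{\iota\le H}\log Z_\iota]\le L\,\mathbb P_\pi(\iota\le H)+\alpha.$$
Lemma 3 and (4) give
$$\mathbb E_\pi\Big[\mathbf 1_{\iota\le H}\Big|\sum_{k\ge\iota}\omega^z_k\Big|\Big]\le\nu L\Omega(\pi)+\nu\alpha+H\alpha.$$
Finally, $\sqrt{Hu_k/K}\le\nu/H+H^2u_k/(\nu K)\le\nu/H+Hu_k$. So the remainders in property 2 add at most $\nu\,\mathbb P_\pi(\iota\le H)+3H\alpha$. ∎

### F.3 Proof of Theorem 3

Apply Theorem 1 with confidence $\delta/2$, so that $1/\lambda=\tilde O(DH/(N\varepsilon))$. If $\lambda\ge H$, Theorem 2 gives the claim with $M=T=0$. This happens above a threshold of order $\tilde O(DH^2/\varepsilon)$.

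Otherwise, let $z_h=\mathbf 1\{h\ge\iota\}$ and $\mathrm{Err}(\pi)=\mathbb E_\pi\sum_h(\xi_h+e_h^{z_h})$. By definition, $\hat Q_h^z=r_h+\xi_h+e_h^z+p_h\hat V^z_{h+1}$. So (3) is the exact dynamic program for maximizing $V^\pi+\mathrm{Err}(\pi)-\lambda\Omega(\pi)$, and the greedy corrector is a maximizer.

Comparing $\pi$ with its shadow,
$$\mathbb E_\pi\sum_he_h^{z_h}-\mathbb E_{\tilde\pi}\sum_he_h^0=\mathbb E_\pi\Big[\mathbf 1_{\iota\le H}\sum_{k\ge\iota}e_k^1\Big]-\mathbb E_{\bar\pi}\Big[\mathbf 1_{\iota\le H}\sum_{k\ge\iota}e_k^0\Big].$$
Lemmas 7 and 9 give $|\mathrm{Err}(\pi)-\mathrm{Err}(\tilde\pi)|\le\lambda\Omega(\pi)+22H\alpha$. Since $22H\alpha\le\varepsilon/15$, condition (2) holds and the output is $\varepsilon$-optimal.

Lemma 6 uses $\tilde O(\kappa dH/\lambda^2)$ comparisons. Exploration, the pool and planning together use
$$\tilde O\Big(\frac{dH^2\Gamma}\varepsilon+\frac{dH^3C_{\rm cov}}\varepsilon+\frac{dH^2K}\varepsilon\Big)$$
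episodes. Substituting $\Gamma$, $C_{\rm cov}$, $K$ and $\lambda$ gives the stated bounds. ∎

## G Proof of the lower bounds

The construction combines the rarely visited states of Rajaraman et al. (2020) with the waiting state of Domingues et al. (2021). The testing argument follows Auer et al. (2002).

**Instances.** There are an initial waiting state, two absorbing states called good and bad, and $S-3$ other states. Let $H'=\lfloor H/3\rfloor$. A *site* is one of these other states at a step in $\{2,\dots,H'+1\}$. There are $k=(S-3)H'\ge SH/20$ sites.

Transitions out of the waiting state ignore the action and reach each site with overall probability $q=1/(2N)$. The remaining mass keeps waiting. From a site, the agent moves to each absorbing state with probability $1/2$. The good state pays 1 in each of the last $H'$ steps, and all other rewards are zero.

Each site $i$ has a distinguished action $a_i^\star$, drawn independently and uniformly. Put $\Delta=32\varepsilon/(kq)$ and consider two families.

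- In family I, $a_i^\star$ earns an immediate reward $\Delta$. The transitions are the same throughout the family.
- In family II, $a_i^\star$ leads to the good state with probability $1/2+\Delta/H'$. The rewards are the same throughout the family.

For small $c$, the conditions on $N$ ensure $\Delta\le1$ in family I and $\Delta\le H'/4$ in family II. Write $\pi(a|i)$ for the probability of playing $a$ given that site $i$ is reached. In both families,
$$\mathrm{gap}(\pi)=32\varepsilon\,\mathrm{err}(\pi),\qquad\mathrm{err}(\pi)=\frac1k\sum_i\big(1-\pi(a_i^\star|i)\big).$$
The expert plays $a_i^\star$ at site $i$ and uniformly elsewhere. A PAC algorithm has $\mathbb E\,\mathrm{err}(\hat\pi)\le1/32+\delta<1/16$.

**Information at one site.** In family I, let $n_i$ count the compared trajectories that visit $i$, with multiplicity. In family II, let $n_i$ count the episodes that visit $i$.

Let $\mathbb P_a$ be the model with $a_i^\star=a$, and $\mathbb P_0$ the model with no distinguished action at $i$. Condition both on the event that no demonstration visits $i$. This event has probability $(1-q)^N\ge1/2$, and on it the demonstrations have the same law in all these models.

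Only observations involving $(i,a)$ distinguish $\mathbb P_0$ from $\mathbb P_a$. Each contributes KL divergence at most $\chi$, where
$$\chi=\frac{\Delta^2}{8B^2}\quad\text{(family I)},\qquad\chi=\frac{4\Delta^2}{H'^2}\quad\text{(family II)}.$$
Stop the algorithm, with a uniform output, just before $n_i$ would exceed $n_0=A/(8\chi)$. For the stopped algorithm, the chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\chi n_0$. By Pinsker's inequality,
$$\frac1A\sum_a\mathbb E_a\hat\pi(a|i)\le\frac1A+\sqrt{\frac{\chi n_0}{2A}}\le\frac34.$$
Removing the conditioning and the stopping gives $\mathbb E[1-\hat\pi(a_i^\star|i)]\ge1/8-\mathbb En_i/n_0$. Averaging over sites, every PAC algorithm satisfies
$$\frac1k\sum_i\mathbb En_i\ge\frac A{128\chi}.$$

**The three claims.** A trajectory visits at most one site, so $\sum_in_i\le2M$ in family I. In family II, $\mathbb En_i\le qT$. In family I with episodes designated in advance, $\mathbb En_i\le2qM$. Substituting $\Delta=64N\varepsilon/k$ gives claims 1, 2 and 3, respectively.

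**Linear MDPs.** Take $A=2$, $S=\lfloor d/2\rfloor$ and one-hot features. Let the expert have softmax weight $\log63$ on the pairs $(i,a_i^\star)$ and zero elsewhere. Its gap is $\varepsilon/2$ and $\|w_h^{\rm E}\|\le5\sqrt d$, so Assumption 1 holds. The argument above applies unchanged. ∎

## H Deviation inequalities

**Fact 1.** Let $Y_1,\dots,Y_n$ be i.i.d. $d\times d$ matrices with $0\preceq Y_i\preceq\Lambda$, where $\Lambda\succ0$. With probability at least $1-2de^{-L}$,
$$\tfrac n2\mathbb EY_1-CL\Lambda\preceq\sum_iY_i\preceq\tfrac{3n}2\mathbb EY_1+CL\Lambda.$$

*Proof.* Conjugate by $(n\mathbb EY_1+2CL\Lambda)^{-1/2}$. The centered summands and their total variance then have norm at most $1/(2CL)$. Apply the matrix Bernstein inequality (Tropp, 2012) at deviation $1/2$. ∎

**Fact 2.** Let $\psi_i\in\mathbb R^d$ be fixed, and let $\Lambda\succeq\sum_i\psi_i\psi_i^\top$ be positive definite. Every real vector $x$ satisfies $\|\sum_i\psi_ix_i\|_{\Lambda^{-1}}\le\|x\|_2$. If the $x_i$ are independent, centered and bounded by $b$, then with probability at least $1-e^{-t}$,
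$$\Big\|\sum_i\psi_ix_i\Big\|_{\Lambda^{-1}}\le Cb\sqrt{d+t}.$$

*Proof.* For a unit vector $v$, the weights $v^\top\Lambda^{-1/2}\psi_i$ have squared sum at most one. The first bound follows from the Cauchy–Schwarz inequality. The second follows from Hoeffding's inequality on a $1/2$-net of the sphere of size at most $5^d$. ∎
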